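\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Programmatic Weak Supervision with Probabilistic Labels\\that Serve Every Downstream Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Programmatic weak supervision turns the guesses of weak labeling functions (LFs) into probabilistic labels, on which a model is later trained. This paper determines how much is lost by fixing the labels before the hypothesis class and the loss are known. The LFs can be arbitrarily dependent, and are summarized by an uncertainty set with $d$ expectation constraints over $T$ classes. We use convex optimization to construct one set of labels that serves every hypothesis class and every bounded loss: if any method can guarantee excess risk $r$, ordinary training on these labels guarantees $O(dr+d^{1/4}\sqrt{Tr})$. The bound does not depend on the number of instances, and is the best possible for fixed labels up to a factor $\log^{1/4}(1/r)$. For constraints with positive tolerances, such as those estimated from labeled samples, we remove $d$ and determine the optimal rate up to an absolute constant. In the worst case, this rate cannot be improved even by end-to-end methods that retrain adaptively with arbitrary convex objectives. In contrast, maximum-entropy labels can have constant excess risk as $r\to0$.
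\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} data are increasingly labeled by programs instead of people. In programmatic weak supervision, a first stage merges the noisy guesses of several labeling functions (LFs) into probabilistic labels, and a second stage trains a model on those labels \cite{ratner}. The first stage is run once, and its output is meant to be reused with any architecture and any loss. The value of the labels therefore lies in the models that are trained on them.

Guarantees for the trained model are available when the LFs follow a known statistical model \cite{ratner}, but errors in the assumed dependences can degrade performance \cite{cachay}. Minimax methods avoid such assumptions by working with the set of all labelings that agree with estimates of the LFs' behavior \cite{bf,an}. \'Alvarez, Mazuelas, An, and Dasgupta \cite{amad} develop this approach for general LFs. They use the uncertainty set to obtain confidence intervals for the label probabilities of every group of instances, and show that their minimax predictions (MMPs), which maximize entropy over the set, lie in all those intervals. Related intervals for the risk of a given classifier are obtained in \cite{polo}. These results do not compare a model trained on the labels with the best model that could be obtained from the same information. End-to-end methods dispense with fixed labels, and instead train each hypothesis class against the worst labeling in the set \cite{arachie,mazzetto}. To our knowledge, it has not been determined when this additional effort is needed.

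The natural benchmark is the minimax regret \cite{manski}, which is the smallest excess risk that any method can guarantee from the uncertainty set. It can be close to zero even if the confidence intervals are wide, because the LFs may determine the best model without determining the labels. In robust optimization, solving a problem at the center of a symmetric uncertainty set attains twice the minimax regret \cite{kz,conde}. For other convex sets, the same argument gives a factor of one plus the Minkowski asymmetry \cite{belloni}. This factor can be as large as the number of instances for sets defined by a single LF. Omnipredictors \cite{omni} also serve many losses, but they are learned from labeled data for a hypothesis class fixed in advance.

This paper constructs probabilistic labels that approach the minimax regret of all tasks at once, at rates that do not depend on the size of the dataset. The labels are chosen to stay away from the endpoints of all confidence intervals. We establish the following results.

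\begin{itemize}
\item We show that the downstream regret of probabilistic labels is determined by their depth inside the confidence intervals (Theorem~\ref{th:depth}). MMPs can have zero depth, and then fail on tasks with arbitrarily small minimax regret.
\item For uncertainty sets with positive tolerances, we obtain labels whose guarantee depends on neither the number of instances nor the number of LFs (Theorem~\ref{th:regular}).
\item For any uncertainty set with $d$ constraints and $T$ classes, we obtain labels with regret $O(dr+d^{1/4}\sqrt{Tr})$ on every task with minimax regret $r$. We also prove a lower bound that matches it up to a factor $\log^{1/4}(1/r)$ (Theorems~\ref{th:general} and~\ref{th:lower-single}).
\item We show that, on every uncertainty set, a deterministic method that trains $Q$ times can be replaced by $Q$ sets of labels fixed in advance (Theorem~\ref{th:list}). Moreover, no prescribed number of trainings improves the worst-case rate of Theorem~\ref{th:regular} by more than an absolute constant (Theorem~\ref{th:lower-oracle}).
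\end{itemize}

Several classical ideas enter the proofs. The labels build on analytic centers \cite{sonnevend} and on a thresholded variant of the Lewis position \cite{lewis}, whose weights are used to center polytopes in \cite{leesidford}. The lower bounds use low-rank approximations of the identity matrix \cite{alon}, surrogate duality \cite{greenberg}, and the device of hiding a point from an optimization oracle \cite{brieden}.

Section~\ref{sec:setup} formulates the problem and relates regret to confidence intervals. Sections~\ref{sec:regular} and~\ref{sec:general} construct the labels, and Section~\ref{sec:end} compares them with end-to-end methods.

\emph{Notation:} An array is a real function of an instance $i$ and a label $y$. We write $\|\cdot\|_\infty$ for its largest absolute entry, $\mathbb{I}$ for indicators, $\preceq$ for componentwise inequality, $\conv$ for convex hull, and $(x)_+=\max\{x,0\}$. Logarithms are natural. Table~\ref{tab:notation} collects the recurring symbols.

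\begin{table}[t]
\centering
\caption{Recurring symbols}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $T$, $d$ & numbers of instances, classes, and features\\
$\set{U}$ & uncertainty set\\
$\ip{g}{p}$ & expectation of array $g$ under labeling $p$\\
$[\,\underline g\,,\,\overline g\,]$, $W(g)$ & confidence interval of $g$ and its width\\
$D_h(g)$ & depth of labeling $h$ in that interval\\
$\set{A}$, $r(\set{A})$ & downstream task and its minimax regret\\
$\Reg(a)$ & worst-case excess risk of model $a$\\
\bottomrule
\end{tabular}
\end{table}

\section{Downstream regret with uncertainty sets}\label{sec:setup}

This section defines downstream tasks and reduces their regret to a property of confidence intervals.

\subsection{Problem formulation}

There are $n$ instances with unknown labels in $\set{Y}=\{1,\ldots,T\}$, where $T\geq2$. A \emph{labeling} is a tuple $p=(p_1,\ldots,p_n)$ of probability distributions on $\set{Y}$. For an array $g$, we write
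\[
\ip{g}{p}=\frac1n\sum_{i=1}^n\sum_{y\in\set{Y}}p_i(y)\,g(i,y).
\]
As in \cite{amad}, the LFs are summarized by a feature mapping $\Phi(i,y)\in\mathbb{R}^d$, $d\geq1$, which is an arbitrary function of the label and of the LFs' guesses at instance $i$. Its components can represent, for example, the errors or the Brier scores of the LFs. Estimates $\widehat{\B{\tau}}\in\mathbb{R}^d$ and tolerances $\B{\lambda}\succeq\V{0}$ define the uncertainty set
\begin{equation}\label{eq:U}
\set{U}=\big\{p:\ |\ip{\Phi}{p}-\widehat{\B{\tau}}|\preceq\B{\lambda}\big\},
\end{equation}
which we assume to be non-empty.

A model $f$ and a loss with values in $[0,1]$ give the array $a(i,y)$ of losses incurred by $f$ at instance $i$ if the label is $y$. We identify the model with this array, so that its risk under $p$ is $\ip{a}{p}$. A \emph{task} is any non-empty compact convex set $\set{A}\subseteq[0,1]^{n\times T}$. Convexity means that randomized models are allowed. It places no restriction on training with fixed labels, since a risk minimizer in a class is also one in its closed convex hull. The regret of a model $a\in\set{A}$ and the minimax regret of the task are
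\[
\Reg(a)=\max_{p\in\set{U}}\Big(\ip{a}{p}-\min_{a'\in\set{A}}\ip{a'}{p}\Big),\qquad r(\set{A})=\min_{a\in\set{A}}\Reg(a).
\]
If the actual labels belong to $\set{U}$, the regret bounds the actual excess risk for all tasks simultaneously.

We say that $a\in\set{A}$ is \emph{trained on $h$ with error $\eta\geq0$} if $\ip{a}{h}\leq\min_{a'\in\set{A}}\ip{a'}{h}+\eta$. The goal is a labeling $h$, computed from the uncertainty set alone, for which trained models have small regret whenever $r(\set{A})+\eta$ is small.

\subsection{Depth of labels inside confidence intervals}

The confidence interval of an array $g$ has endpoints $\underline g=\min_{p\in\set{U}}\ip{g}{p}$ and $\overline g=\max_{p\in\set{U}}\ip{g}{p}$. The intervals in \cite{amad} correspond, up to scaling, to the indicator of a group and a label. We define the width of the interval and the depth of $h\in\set{U}$ as
\[
W(g)=\overline g-\underline g,\qquad D_h(g)=\ip{g}{h}-\underline g .
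\]
The distance to the upper endpoint is $D_h(-g)$.

\begin{theorem}\label{th:depth}
Let $h\in\set{U}$, and let $\psi$ be a non-decreasing function such that $W(g)\leq\psi(D_h(g))$ whenever $\|g\|_\infty\leq1$. Then, for every task $\set{A}$, any model $a$ trained on $h$ with error $\eta$ satisfies
\[
\Reg(a)\leq r(\set{A})+\eta+\psi\big(r(\set{A})+\eta\big).
\]
Conversely, for every $g$ with $\|g\|_\infty\leq1$, there is a task with minimax regret at most $D_h(g)/2$ in which a model trained on $h$ with zero error has regret $(W(g)-D_h(g))/2$.
\end{theorem}
\begin{proof}
Let $a^*$ attain $r=r(\set{A})$, and put $g=a-a^*$. The definition of regret gives $\underline g\geq-r$, and training gives $\underline g\leq\ip{g}{h}\leq\eta$. Hence $D_h(g)\leq r+\eta$ and
\[
\Reg(a)\leq r+\overline g\leq r+\eta+W(g)\leq r+\eta+\psi(r+\eta).
\]
For the converse, let $g'=(g-\ip{g}{h})/2$ and consider the segment between $(1-g')/2$ and $(1+g')/2$. Both endpoints minimize the risk under $h$. Their regrets are $D_h(g)/2$ and $(W(g)-D_h(g))/2$, respectively.
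\end{proof}

The theorem shows that lying inside the confidence intervals is not sufficient for downstream training. For example, take $T=2$ and one LF whose error rate is known to lie in $[0,0.4]$. The maximum-entropy labeling gives error probability $0.4$ to every instance. Consider the choice between following the LF, under 0-1 loss, and abstaining at cost $0.4-r$, where $0<r<0.4$. Following the LF has regret $r$. Training on MMPs selects abstention, whose regret is $0.4-r$ however small $r$ is.

The constructions below rely on two lemmas. The first splits the depth into two non-negative terms.

\begin{lemma}\label{lem:dual}
For every array $g$, there is $\B{\mu}\in\mathbb{R}^d$ such that
\begin{equation}\label{eq:split}
\ip{g}{p}-\underline g=\ip{\zeta}{p}+\sigma(p)
\end{equation}
for all labelings $p$, where
\begin{align*}
\zeta(i,y)&=g(i,y)+\Phi(i,y)^\top\B{\mu}-\min_{y'\in\set{Y}}\big\{g(i,y')+\Phi(i,y')^\top\B{\mu}\big\},\\
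\sigma(p)&=\B{\lambda}^\top|\B{\mu}|-\B{\mu}^\top\big(\ip{\Phi}{p}-\widehat{\B{\tau}}\big).
\end{align*}
In addition, $\zeta\geq0$, and $\sigma(p)\geq0$ for $p\in\set{U}$.
\end{lemma}
\begin{proof}
Linear programming duality, in the form used in \cite[Appendix A]{amad}, provides $\B{\mu}$ with
\[
\underline g=-\widehat{\B{\tau}}^\top\B{\mu}-\B{\lambda}^\top|\B{\mu}|+\frac1n\sum_{i=1}^n\min_{y\in\set{Y}}\big\{g(i,y)+\Phi(i,y)^\top\B{\mu}\big\}.
\]
Subtracting this equality from $\ip{g}{p}$ gives \eqref{eq:split}. The signs follow from the definitions and \eqref{eq:U}.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $p$ and $h$ be labelings with $\frac1n\sum_{i,y}p_i(y)/h_i(y)\leq C$, where $0/0=0$. Every array $u$ with $0\leq u\leq Z$ satisfies $\ip{u}{p}\leq\sqrt{CZ\ip{u}{h}}$.
\end{lemma}
\begin{proof}
Put $\rho_i=\sum_y p_i(y)/h_i(y)$ and $u_i=\sum_y h_i(y)u(i,y)$. Then
\[
\sum_y p_i(y)u(i,y)\leq\min\{Z,\rho_iu_i\}\leq\sqrt{Z\rho_iu_i}.
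\]
Average over $i$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Probabilistic labels from estimated expectations}\label{sec:regular}

This section treats uncertainty sets whose tolerances are bounded away from zero. For $\lambda_0\in(0,1]$, we call $\set{U}$ \emph{$\lambda_0$-regular} if the features take values in $[0,1]$, every component of $\B{\lambda}$ is at least $\lambda_0$, and \eqref{eq:U} remains non-empty when $\B{\lambda}$ is halved. The last condition holds whenever the tolerances are at least twice the estimation errors.

The proposed labels $h$ solve the convex problem
\begin{equation}\label{eq:center}
\max_p\ \sum_{i,y}\log p_i(y)\qquad\text{s.t.}\quad|\ip{\Phi}{p}-\widehat{\B{\tau}}|\preceq\tfrac34\B{\lambda},\qquad p_i(y)\geq\frac{\lambda_0}{8T}\ \text{ for all }i,y,
\end{equation}
where $p$ ranges over labelings. Their guarantee is given by the function
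\begin{equation}\label{eq:phi}
\varphi(r)=\min\Big\{1,\ \frac{Tr}{\lambda_0},\ \sqrt{Tr}+r\sqrt{T/\lambda_0}\Big\}.
\end{equation}

\begin{theorem}\label{th:regular}
If $\set{U}$ is $\lambda_0$-regular, problem \eqref{eq:center} has a solution $h$, and $W(g)\leq11\,\varphi(D_h(g))$ whenever $\|g\|_\infty\leq1$. In particular, for every task $\set{A}$, any model $a$ trained on $h$ with error $\eta$ satisfies
\[
\Reg(a)\leq12\,\varphi\big(r(\set{A})+\eta\big).
\]
\end{theorem}
\begin{proof}
Let $p^\circ$ satisfy the constraints with tolerances $\B{\lambda}/2$. For $p\in\set{U}$, define
\[
p'_i(y)=\Big(1-\frac{\lambda_0}{8}\Big)\Big(\frac34p^\circ_i(y)+\frac14p_i(y)\Big)+\frac{\lambda_0}{8T}.
\]
The mixture of $p^\circ$ and $p$ satisfies the constraints with tolerances $\frac58\B{\lambda}$, and mixing with the uniform labeling changes each expectation by at most $\lambda_0/8$. Thus $p'$ is feasible in \eqref{eq:center}, and a solution $h$ exists by compactness. First-order optimality gives $\sum_{i,y}p'_i(y)/h_i(y)\leq nT$. Since $p'\geq p/5$,
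\begin{equation}\label{eq:ratio5}
\frac1n\sum_{i,y}\frac{p_i(y)}{h_i(y)}\leq5T\qquad\text{for all }p\in\set{U}.
\end{equation}

Fix $g$ with $\|g\|_\infty\leq1$, apply Lemma~\ref{lem:dual}, and write $D=D_h(g)=\ip{\zeta}{h}+\sigma(h)$. The constraints in \eqref{eq:center} give $\sigma(h)\geq\B{\lambda}^\top|\B{\mu}|/4$. Therefore, for $p\in\set{U}$,
\[
\sigma(p)\leq2\B{\lambda}^\top|\B{\mu}|\leq8\sigma(h),\qquad\zeta\leq2+\|\B{\mu}\|_1\leq2+4D/\lambda_0 .
\]
Using Lemma~\ref{lem:ratio} with \eqref{eq:ratio5} and maximizing \eqref{eq:split} over $\set{U}$, we obtain
\[
W(g)\leq8D+\sqrt{5TD(2+4D/\lambda_0)}\leq11\big(\sqrt{TD}+D\sqrt{T/\lambda_0}\big),
\]
where the last step uses $T/\lambda_0\geq2$. In addition, $p\leq(8T/\lambda_0)h$ entrywise, so
\[
W(g)\leq\frac{8T}{\lambda_0}\ip{\zeta}{h}+8\sigma(h)\leq\frac{8TD}{\lambda_0}.
\]
Together with $W(g)\leq2$, these bounds prove the first claim. The second follows from Theorem~\ref{th:depth}, because $\Reg(a)\leq1$ and $\varphi(x)\geq\min\{1,x\}$.
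\end{proof}

The theorem applies directly when $\widehat{\B{\tau}}$ is the sample mean over $k$ randomly labeled instances. Set every tolerance to $\sqrt{2\log(2d/\delta)/k}$. By Hoeffding's inequality, the actual labels satisfy the halved constraints with probability at least $1-\delta$, and we can take $\lambda_0=k^{-1/2}$. On that event, exact training on $h$ has actual excess risk at most
\[
12\sqrt{T}\,\big(\sqrt{r(\set{A})}+k^{1/4}r(\set{A})\big)
\]
for all tasks, including tasks chosen after inspecting $h$. Section~\ref{sec:end} shows that each of the regimes in \eqref{eq:phi} is optimal.

\section{Probabilistic labels for general uncertainty sets}\label{sec:general}

This section removes all conditions on features and tolerances. The result covers exact expectations, and hence also known label proportions and candidate label sets.

The difficulty is that the multiplier $\B{\mu}$ in Lemma~\ref{lem:dual} can now be arbitrarily large. A few instances may then control the labels of many others through the constraints. We combine three types of labelings, which control the moderate entries of $\zeta$, the term $\sigma$, and the large entries of $\zeta$, respectively.

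Let $\set{S}$ be the set of pairs $(i,y)$ with $p_i(y)>0$ for some $p\in\set{U}$. The first labeling $h^{\rm A}$ maximizes $\sum_{(i,y)\in\set{S}}\log p_i(y)$ over $\set{U}$. It is positive on $\set{S}$, and first-order optimality gives
\begin{equation}\label{eq:ratioA}
\frac1n\sum_{(i,y)\in\set{S}}\frac{p_i(y)}{h^{\rm A}_i(y)}\leq T\qquad\text{for all }p\in\set{U}.
\end{equation}
The second labeling $h^{\rm B}$ is the average of $2d$ labelings: one maximizer and one minimizer over $\set{U}$ of the expectation of each feature.

For the third type, define the centered features
\[
\V{c}(i,y)=\Phi(i,y)-\sum_{y'}h^{\rm A}_i(y')\Phi(i,y'),\qquad(i,y)\in\set{S},
\]
and let $E\subseteq\mathbb{R}^d$ be their span. Entries outside $\set{S}$ play no role under labelings in $\set{U}$. Given $t>0$, consider
\begin{equation}\label{eq:saddle}
\min_{\V{M}\succ0}\ \max_{p\in\set{U}}\ \big\langle(\|\V{M}\V{c}\|_2-t)_+,\,p\big\rangle-\log\det\V{M},
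\end{equation}
where $\V{M}$ is a symmetric positive definite operator on $E$. The objective is convex in $\V{M}$ and affine in $p$.

\begin{lemma}\label{lem:lewis}
Problem \eqref{eq:saddle} has a saddle point. Let $(\V{M},h^t)$ be any saddle point and let $\V{b}=\V{M}\V{c}$.
\begin{enumerate}
\item Every $p\in\set{U}$ satisfies $\ip{(\|\V{b}\|_2-t)_+}{p}\leq d$.
\item If $\V{x}\in E$ and an array $u\geq0$ satisfy $|\V{b}^\top\V{x}|\leq2+u$ on $\set{S}$, then $\|\V{x}\|_2\leq\ip{u}{h^t}+2\sqrt d/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lewis}.
\end{proof}

For each integer $\ell\geq1$ with $2^\ell<nT$, let $h^{(\ell)}$ be the labeling $h^t$ for $t=2^\ell d^2/T$. For the remaining $\ell$, let $h^{(\ell)}=h^{\rm A}$. The proposed labels are
\begin{equation}\label{eq:h}
h=\frac13\Big(h^{\rm A}+h^{\rm B}+\sum_{\ell\geq1}2^{-\ell}h^{(\ell)}\Big).
\end{equation}
They require $2d$ linear programs and $O(\log(nT))$ convex programs.

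\begin{theorem}\label{th:general}
Let $\set{U}$ be any non-empty uncertainty set as in \eqref{eq:U}, and let
\[
\chi(r)=dr+d^{1/4}\sqrt{Tr}.
\]
The labels \eqref{eq:h} satisfy $W(g)\leq27\,\chi(D_h(g))$ whenever $\|g\|_\infty\leq1$. In particular, for every task $\set{A}$, any model $a$ trained on $h$ with error $\eta$ satisfies
\[
\Reg(a)\leq28\,\chi\big(r(\set{A})+\eta\big).
\]
\end{theorem}
\begin{proof}
Fix $g$ with $\|g\|_\infty\leq1$ and $p\in\set{U}$. Apply Lemma~\ref{lem:dual} and write $D=D_h(g)$. Both terms in \eqref{eq:split} are affine and non-negative on $\set{U}$. Hence, for all $\ell\geq1$,
\begin{equation}\label{eq:parts}
\sigma(h^{\rm B})\leq3D,\qquad\ip{\zeta}{h^{\rm A}}+2^{-\ell}\ip{\zeta}{h^{(\ell)}}\leq3D.
\end{equation}
The function $\sigma$ is a sum of $d$ terms, one for each feature. Each term is non-negative on $\set{U}$ and is maximized by one of the $2d$ labelings averaged in $h^{\rm B}$. Thus
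\[
\sigma(p)\leq2d\,\sigma(h^{\rm B})\leq6dD\leq6\chi(D).
\]
It remains to prove $\ip{\zeta}{p}\leq21\chi(D)$. If $D=0$, then $\zeta$ vanishes on $\set{S}$ by \eqref{eq:parts}, so we assume $D>0$.

\emph{Choice of scale.} Let $\ell$ be the smallest positive integer with $4^\ell D\geq Td^{-3/2}$. Put $\kappa=2^\ell D$ and $t=2^\ell d^2/T$. If $\ell=1$, then $d\kappa=2dD$. Otherwise, minimality gives $d\kappa\leq2d^{1/4}\sqrt{TD}$. Therefore
\begin{equation}\label{eq:scale}
d\kappa\leq2\chi(D),\qquad\sqrt d/t\leq\kappa,\qquad TtD=d^2\kappa .
\end{equation}
If $2^\ell\geq nT$, inequality \eqref{eq:ratioA} gives $p\leq nT\,h^{\rm A}$ entrywise, and so $\ip{\zeta}{p}\leq3\kappa\leq6\chi(D)$. From now on, suppose that $2^\ell<nT$, and let $\V{M}$ and $\V{b}$ correspond to $h^{(\ell)}$.

\emph{Bound for the multiplier.} Let $\V{x}$ be $\V{M}^{-1}$ applied to the orthogonal projection of $\B{\mu}$ onto $E$, so that $\V{b}^\top\V{x}=\V{c}^\top\B{\mu}$. Let $\zeta^{\rm A}(i)$ and $g^{\rm A}(i)$ be the means of $\zeta(i,\cdot)$ and $g(i,\cdot)$ under $h_i^{\rm A}$, regarded as arrays that are constant in $y$. On $\set{S}$, the definition of $\zeta$ gives
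\begin{equation}\label{eq:centered}
\zeta-\zeta^{\rm A}=(g-g^{\rm A})+\V{b}^\top\V{x}.
\end{equation}
Hence $|\V{b}^\top\V{x}|\leq2+\zeta+\zeta^{\rm A}$. The expectation of $\zeta^{\rm A}$ under any labeling equals $\ip{\zeta}{h^{\rm A}}$. The second part of Lemma~\ref{lem:lewis}, with \eqref{eq:parts} and \eqref{eq:scale}, then yields
\[
\|\V{x}\|_2\leq\ip{\zeta}{h^{(\ell)}}+\ip{\zeta}{h^{\rm A}}+2\sqrt d/t\leq5\kappa .
\]

\emph{Moderate and large entries.} Put $Z=2+5t\kappa$. By \eqref{eq:centered}, on $\set{S}$ we have $\zeta\leq\zeta^{\rm A}+Z+5\kappa(\|\V{b}\|_2-t)_+$, and consequently
\[
\zeta\leq\min\{\zeta,Z\}+\zeta^{\rm A}+5\kappa\,(\|\V{b}\|_2-t)_+ .
\]
Take expectations under $p$. We bound the first term by Lemma~\ref{lem:ratio} with \eqref{eq:ratioA}, the second by \eqref{eq:parts}, and the third by the first part of Lemma~\ref{lem:lewis}. Using \eqref{eq:scale},
\begin{align*}
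\ip{\zeta}{p}&\leq\sqrt{3TZD}+3D+5d\kappa
=\sqrt{6TD+15d^2\kappa^2}+3D+5d\kappa\\
&\leq\sqrt{6TD}+3D+9d\kappa\leq21\chi(D).
\end{align*}
This proves the bound for $W(g)$. The regret bound follows from Theorem~\ref{th:depth}, since $x\leq\chi(x)$.
\end{proof}

The theorem shows that the two-stage design loses nothing in terms of consistency. For bounded $d$ and $T$, consider any sequence of datasets and tasks on which some method attains vanishing regret. Then exact training on \eqref{eq:h} also attains vanishing regret, however large or ill-conditioned the uncertainty sets are. The theorem also strengthens the inclusion property proved for MMPs in \cite{amad}. For every array with $\|g\|_\infty\leq1$ and width $W$, the value predicted by $h$ is at distance $\Omega(\min\{W/d,\,W^2/(T\sqrt d)\})$ from both endpoints of the interval.

\subsection{Optimality of the probabilistic labels}

Both terms of $\chi$ are necessary, including the exponent $1/4$. The next result covers every training objective of the form $\sum_{i,y}v(i,y)a(i,y)$. Such objectives include probabilistic labels inside or outside $\set{U}$, instance weights, and the practice of keeping only confident labels.

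\begin{theorem}\label{th:lower-single}
There is an absolute constant $c>0$ such that, for all $T\geq2$, $d\geq3$, and $r\in(0,1/2]$, some uncertainty set with at most $d$ features has the following property. For every real array $v$, there is a task $\set{A}$ with $r(\set{A})\leq r$ in which a minimizer $a$ of $\sum_{i,y}v(i,y)a(i,y)$ satisfies
\[
\Reg(a)\geq c\,\min\Big\{1,\ dr+\Big(1+\frac{d}{\log(1/r)}\Big)^{1/4}\sqrt{Tr}\Big\}.
\]
The task consists of two models and their mixtures.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\section{Comparison with end-to-end methods}\label{sec:end}

This section considers methods that interact with the task and can retrain many times.

A \emph{$Q$-call method} knows $\set{U}$ and accesses the task $\set{A}$ through $Q\geq1$ calls to a training routine. In each call, it submits a continuous convex function $J$ on $[0,1]^{n\times T}$ and receives a minimizer of $J$ over $\set{A}$, with ties broken by the routine. Each objective can depend on all previous answers, and all other computation is unrestricted. The method must finally output a model of $\set{A}$. One call suffices to minimize the worst-case risk over $\set{U}$, which is the objective in \cite{arachie,mazzetto}. Several calls allow reweighting and self-training.

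The analysis uses tasks in which a good model is hidden from the method. For a set $\set{G}\subseteq[-1,1]^{n\times T}$, write $\set{A}(\set{G})=\{(1-G)/2:G\in\set{G}\}$. Given $t>0$ and a compact convex set $\set{E}\subseteq[-1,1]^{n\times T}$ that contains $0$, define
\[
\set{G}_0=\{G\in\set{E}:\overline G\leq t\},\qquad\set{G}_H=\conv(\set{G}_0\cup\{H\})\quad\text{for }H\in\set{E}.
\]

\begin{lemma}\label{lem:hide}
The tasks defined above have the following properties.
\begin{enumerate}
\item For every objective $J$, there are $a_J\in\set{A}(\set{G}_0)$ and $p_J\in\set{U}$ such that $a_J$ minimizes $J$ over $\set{A}(\set{G}_0)$, and also over $\set{A}(\set{G}_H)$ for every $H\in\set{E}$ with $\ip{H}{p_J}\leq t$.
\item If $\underline H\geq-\delta$ with $\delta\geq0$, then $r(\set{A}(\set{G}_H))\leq(\delta+t)/2$. In that task, every model of $\set{A}(\set{G}_0)$ has regret at least $(\overline H-t)/2$.
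\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_J$ minimize $J$ over $\set{A}(\set{G}_0)$. The set $\set{G}_0$ is obtained from $\set{E}$ by the constraints $\ip{G}{p^v}\leq t$, where $p^v$ ranges over the finitely many vertices of $\set{U}$. These constraints hold strictly at $G=0$. Hence there are Lagrange multipliers $\nu_v\geq0$ with
\[
J\big((1-G)/2\big)+\sum_v\nu_v\big(\ip{G}{p^v}-t\big)\geq J(a_J)\qquad\text{for all }G\in\set{E}.
\]
Let $p_J$ be the average of the vertices with weights proportional to $\nu_v$, or any point of $\set{U}$ if all multipliers vanish. If $\ip{H}{p_J}\leq t$, then $\ip{G}{p_J}\leq t$ for all $G\in\set{G}_H$. The sum above is then non-positive on $\set{G}_H$, which proves the first claim.

For the second claim, every $G\in\set{G}_0$ satisfies $\ip{G-H}{p}\leq t+\delta$ on $\set{U}$. This bounds the regret of $(1-H)/2$. At a labeling $p$ that attains $\overline H$, we have $\ip{H-G}{p}\geq\overline H-t$, which gives the lower bound.
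\end{proof}

\subsection{Replacing adaptive training by fixed labels}

The next result holds for each individual uncertainty set.

\begin{theorem}\label{th:list}
Fix $\set{U}$ and $r\in(0,1]$. Suppose that a deterministic $Q$-call method attains regret at most $\varepsilon$ on every task with $r(\set{A})\leq r$, for every training routine. Then there are labelings $p^1,\ldots,p^Q\in\set{U}$ such that, on every task with $r(\set{A})\leq r$, any solution of
\begin{equation}\label{eq:list}
\min_{a\in\set{A}}\ \max_{1\leq q\leq Q}\Big(\ip{a}{p^q}-\min_{a'\in\set{A}}\ip{a'}{p^q}\Big)
\end{equation}
has regret at most $2\varepsilon+2r$.
\end{theorem}
\begin{proof}
Take $\set{E}=[-1,1]^{n\times T}$ and $t=r$. Run the method on $\set{A}(\set{G}_0)$, answering each call $J$ with $a_J$, and let $p^1,\ldots,p^Q$ be the corresponding labelings $p_J$. This task has zero minimax regret, because the constant array $G=r$ is optimal throughout $\set{U}$. Hence the output $a^\circ$ belongs to $\set{A}(\set{G}_0)$.

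Now let $\set{A}$ be a task with $r(\set{A})\leq r$. Let $a^*$ attain its minimax regret, let $a$ solve \eqref{eq:list}, and put $H=a-a^*$. Then $\underline H\geq-r$. The optimal value of \eqref{eq:list} is at most $r$, as $a^*$ shows, so $\ip{H}{p^q}\leq r$ for all $q$. By Lemma~\ref{lem:hide}, the run above is also a valid run on $\set{A}(\set{G}_H)$, and that task has minimax regret at most $r$. The regret of $a^\circ$ in it is thus at most $\varepsilon$ and at least $(\overline H-r)/2$. In the task $\set{A}$, we conclude that $\Reg(a)\leq r+\overline H\leq2\varepsilon+2r$.
\end{proof}

For $Q=1$, problem \eqref{eq:list} is ordinary training on probabilistic labels. Therefore, any regret guarantee that a convex end-to-end objective provides across tasks is also provided by one fixed labeling, up to a factor of two and an additive term $2r$.

\subsection{Optimality of a single training run}

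The next result shows that the labels of Section~\ref{sec:regular} attain the optimal worst-case rate among all $Q$-call methods, for every $Q$.

\begin{theorem}\label{th:lower-oracle}
Let $T\geq2$, $Q\geq1$, and $\lambda_0,r\in(0,1]$. There is a $\lambda_0$-regular uncertainty set with the following property. For every randomized $Q$-call method, there are a task $\set{A}$ with $r(\set{A})\leq r$ and a training routine such that, with probability at least $1/2$, the output either lies outside $\set{A}$ or has regret at least $\varphi(r)/128$.

If $r\leq\lambda_0$, the uncertainty set only bounds the error rate of one LF, and $n\leq C\log(2Q+2)$ with $C$ depending only on $T$ and $\lambda_0$. If $T=2$, the models are randomized classifiers under 0-1 loss.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

Theorems~\ref{th:regular} and~\ref{th:lower-oracle} place the optimal rate between $\varphi(r)/128$ and $12\varphi(r)$. In particular, the square root in the upper bounds is not a consequence of fixing the labels. It already appears with a single LF, and persists for methods that retrain a number of times exponential in $n$.

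\section{Conclusion}

Programmatic weak supervision relies on labels that are produced once and then reused. This paper shows that such reuse can be justified without a statistical model for the LFs. Labels that lie deep inside all confidence intervals approach the minimax regret of every bounded task, at rates independent of the number of instances. For general uncertainty sets, the rate obtained is nearly the best possible for fixed labels. For regular uncertainty sets, it is optimal up to a constant even among methods that retrain adaptively.

\textbf{Limitations and future work:} The results are theoretical, concern bounded losses, and measure risk on the given instances. The lower bounds are worst-case statements, so better rates can hold for particular uncertainty sets or for methods that exploit the internal structure of a hypothesis class. For $r>\lambda_0$, the construction in Theorem~\ref{th:lower-oracle} can use a number of features that grows with $Q$. We have not determined the optimal dependence on $d$ for methods with many calls, nor closed the factor $\log^{1/4}(1/r)$ between Theorems~\ref{th:general} and~\ref{th:lower-single}.

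\appendices

\section{Proof of Lemma~\ref{lem:lewis}}\label{app:lewis}

If $E=\{\V{0}\}$, the claims are trivial for any $h^t\in\set{U}$. Otherwise, let $F(\V{M})$ be the inner maximum in \eqref{eq:saddle}. We have
\[
F(\V{M})\geq\ip{\|\V{M}\V{c}\|_2}{h^{\rm A}}-t-\log\det\V{M}.
\]
The first term is a norm of $\V{M}$, since $h^{\rm A}$ is positive on $\set{S}$ and the vectors $\V{c}$ span $E$. Thus the sublevel sets of $F$ are compact subsets of the positive definite cone, and $F$ has a minimizer. The function $F$ is the maximum of finitely many convex functions, one for each vertex of $\set{U}$. At the minimizer, zero is a convex combination of subgradients of the active functions. The same combination of the active vertices gives a saddle point.

Let $(\V{M},h^t)$ be any saddle point. Optimality in $\V{M}$ provides an array $\theta$ with values in $[0,1]$, equal to $1$ where $\|\V{b}\|_2>t$ and to $0$ where $\|\V{b}\|_2<t$, such that
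\[
\V{M}\V{R}+\V{R}\V{M}=2\V{M}^{-1},\qquad\V{R}=\Big\langle\frac{\theta\,\V{c}\V{c}^\top}{\|\V{b}\|_2},\,h^t\Big\rangle .
\]
Terms with $\theta=0$ are read as zero. In an eigenbasis of $\V{M}$, this equation is seen to have the unique solution $\V{R}=\V{M}^{-2}$. Multiplying by $\V{M}$ on both sides and then taking traces gives
\begin{equation}\label{eq:isotropy}
\Big\langle\frac{\theta\,\V{b}\V{b}^\top}{\|\V{b}\|_2},\,h^t\Big\rangle=\V{I}_E,\qquad\ip{\theta\|\V{b}\|_2}{h^t}=\dim E\leq d .
\end{equation}
The first claim follows because $h^t$ maximizes $\ip{(\|\V{b}\|_2-t)_+}{p}$ over $\set{U}$, and $(\|\V{b}\|_2-t)_+\leq\theta\|\V{b}\|_2$.

For the second claim, \eqref{eq:isotropy} and the hypothesis give
\[
\|\V{x}\|_2^2=\Big\langle\frac{\theta\,(\V{b}^\top\V{x})^2}{\|\V{b}\|_2},h^t\Big\rangle
\leq\|\V{x}\|_2\ip{u}{h^t}+2\Big\langle\frac{\theta\,|\V{b}^\top\V{x}|}{\|\V{b}\|_2},h^t\Big\rangle .
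\]
By the Cauchy--Schwarz inequality and \eqref{eq:isotropy}, the last expectation is at most $\|\V{x}\|_2\ip{\theta/\|\V{b}\|_2}{h^t}^{1/2}$. Since $\theta/\|\V{b}\|_2\leq\theta\|\V{b}\|_2/t^2$, this is at most $\|\V{x}\|_2\sqrt d/t$. Dividing by $\|\V{x}\|_2$, when it is non-zero, completes the proof. \qed

\section{Proof of Theorem~\ref{th:lower-single}}\label{app:single}

In both remaining appendices, $\sgn(y)$ equals $1$ for $y=1$ and $-1$ otherwise.

\emph{Construction.} Let $N\geq2$ and $\V{z}_1,\ldots,\V{z}_N\in\{-1,1\}^m$. Suppose that $K_{jk}=\V{z}_j^\top\V{z}_k/m$ satisfies $|K_{jk}|\leq\gamma$ for $j\neq k$. Put $B=\lceil N/(T-1)\rceil$, and let $\varepsilon\in(0,1]$ satisfy
\begin{equation}\label{eq:conditions}
\varepsilon\gamma B\leq1,\qquad\varepsilon\leq4Nr .
\end{equation}
Take $n=2Bm$. Divide the first half of the instances into $m$ blocks of size $B$, and let $s_e(p)$ be the mean of $\sgn(y)$ in block $e$ under $p$. Divide the second half into $B$ blocks of size $m$. Assign to each $j\in\{1,\ldots,N\}$ a different pair formed by one of these $B$ blocks and a label in $\{2,\ldots,T\}$, and let $x_j(p)$ be the proportion of that label in that block. Define $\set{U}$ by the $m+1$ exact constraints
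\[
\sum_jx_j(p)=1,\qquad s_e(p)=\varepsilon\sum_jx_j(p)\,\V{z}_j(e)\quad\text{for }e=1,\ldots,m .
\]
For each $j$, some $p\in\set{U}$ has $x_j(p)=1$.

Let $g_j(i,y)=\V{z}_j(e)\sgn(y)$ on block $e$ of the first half. On the second half, let $g_j$ equal $-\varepsilon BK_{jk}$ at the block and label assigned to each $k\neq j$, and zero elsewhere. By \eqref{eq:conditions}, $\|g_j\|_\infty\leq1$. For $p\in\set{U}$,
\[
\ip{g_j}{p}=\frac\varepsilon2\sum_kK_{jk}x_k(p)-\frac\varepsilon2\sum_{k\neq j}K_{jk}x_k(p)=\frac\varepsilon2x_j(p).
\]
The arrays $G_j=\frac12\big(g_j-\frac1N\sum_kg_k\big)$ have entries in $[-1,1]$, sum to zero, and satisfy $\ip{G_j}{p}=\frac\varepsilon4(x_j(p)-1/N)$ on $\set{U}$.

Let $\set{A}_j$ be the segment between $(1-G_j)/2$ and $(1+G_j)/2$. The first endpoint has regret at most $\varepsilon/(4N)\leq r$. The second has regret $\frac\varepsilon4(1-1/N)\geq\varepsilon/8$. For any $v$, some $j$ satisfies $\sum_{i,y}v(i,y)G_j(i,y)\leq0$, because the arrays $G_j$ sum to zero. For that $j$, the second endpoint minimizes the training objective.

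\emph{Linear term.} Let $m=N$ be the largest power of two not exceeding $d-1$, and take the rows of a Hadamard matrix, so that $\gamma=0$. Then $\varepsilon=\min\{1,dr\}$ satisfies \eqref{eq:conditions}, since $4N\geq d$.

\emph{Square-root term.} Let $m=d-1$ and
\[
\gamma=\min\Big\{1,\,2\sqrt{\frac{\log(1/r)}{m}}\Big\},\qquad
\varepsilon=\min\Big\{\frac14,\sqrt{\frac{(T-1)r}{\gamma}}\Big\},\qquad
N=\max\Big\{2,\Big\lceil\frac{\varepsilon}{4r}\Big\rceil\Big\}\leq\frac1r .
\]
If $\gamma=1$, any sign vectors can be used. Otherwise, for independent uniform sign vectors, Hoeffding's inequality gives $\mathbb{P}\{|K_{jk}|>\gamma\}\leq2r^2$. Since $N(N-1)r^2<1$, suitable vectors exist. Moreover, $B\leq2+\varepsilon/(4r(T-1))$, so $\varepsilon\gamma B\leq\frac12+\frac14$ and \eqref{eq:conditions} holds.

The theorem follows by taking the construction with the larger value of $\varepsilon$. \qed

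\section{Proof of Theorem~\ref{th:lower-oracle}}\label{app:oracle}

\emph{Reduction.} Let $\delta,\varepsilon>0$ and $t_0=\min\{\delta,\varepsilon/2\}$. Suppose that a finitely supported random array $H$ with entries in $[-1,1]$ always satisfies $\underline H\geq-\delta$ and $\overline H\geq\varepsilon$, and that
\begin{equation}\label{eq:rare}
\mathbb{P}\{\ip{H}{p}>t_0\}\leq\frac{1}{2Q+2}\qquad\text{for every }p\in\set{U}.
\end{equation}
We show that the conclusion of the theorem then holds with regret at least
\begin{equation}\label{eq:value}
\frac\varepsilon4\min\{1,r/\delta\}.
\end{equation}

Let $\alpha=\min\{1,r/\delta\}$. Apply Lemma~\ref{lem:hide} with $t=\alpha t_0$ and with $\set{E}$ the convex hull of $0$ and the possible values of $\alpha H$. The task $\set{A}(\set{G}_{\alpha H})$ has minimax regret at most $\alpha\delta\leq r$. In it, every model of $\set{A}(\set{G}_0)$ has regret at least $\alpha\varepsilon/4$. The routine answers $a_J$ whenever $\ip{H}{p_J}\leq t_0$, and any minimizer otherwise.

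Fix the random choices of the method, and run it with the answers $a_J$. This gives labelings $p^1,\ldots,p^Q$ and an output $(1-G^\circ)/2$, none of which depends on $H$. If $G^\circ\in\set{E}\setminus\set{G}_0$, choose $p^0\in\set{U}$ with $\ip{G^\circ}{p^0}>t$. Otherwise, choose $p^0\in\set{U}$ arbitrarily. By \eqref{eq:rare}, with probability at least $1/2$ we have $\ip{H}{p^q}\leq t_0$ for $q=0,\ldots,Q$. On that event, this run is the actual run, and either $G^\circ\in\set{G}_0$ or $G^\circ\notin\set{G}_{\alpha H}$. Averaging over the random choices of the method gives a fixed value of $H$ for which it fails with probability at least $1/2$.

\emph{A single LF.} Let
\[
\beta=\min\big\{1,\max\{\lambda_0,\sqrt{(T-1)r/2}\}\big\}.
\]
Take $\Phi(i,y)=\mathbb{I}\{y\neq1\}$ with estimate $0$ and tolerance $\beta$. This uncertainty set is $\lambda_0$-regular, and states that an LF that guesses label $1$ has error rate at most $\beta$.

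Let $K=\lfloor1/\beta\rfloor+1$, so that $K\geq2$ and $\beta/2\leq1/K\leq\beta$. Divide $n=mK$ instances into $m$ blocks of size $K$. Independently in each block, mark one uniformly random pair $(i,y)$ with $y\geq2$. With $\pi=1/(K(T-1))$, define
\[
H(i,y)=\mathbb{I}\{(i,y)\text{ is marked}\}-\pi\quad\text{for }y\geq2,\qquad H(i,1)=-\frac1{T-1}\sum_{y\geq2}H(i,y).
\]
Since $\sum_iH(i,1)=0$, every labeling satisfies
\[
\ip{H}{p}=\frac1n\sum_i\sum_{y\geq2}p_i(y)\big(H(i,y)-H(i,1)\big).
\]
The differences in this sum are at least $-2\pi$, and they are at least $1$ at the marked pairs. The first fact gives $\underline H\geq-\delta$ with $\delta=2\beta^2/(T-1)$. The labeling that uses the marked labels, and label $1$ elsewhere, belongs to $\set{U}$. Hence the second fact gives $\overline H\geq\varepsilon$ with $\varepsilon=\beta/2$.

For fixed $p$, the value $\ip{H}{p}$ is an average of $m$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, \eqref{eq:rare} holds for $m=\lceil2t_0^{-2}\log(2Q+2)\rceil$. As $\beta\geq\lambda_0$, this gives the stated bound on $n$. Evaluating \eqref{eq:value} at the three possible values of $\beta$ gives regret at least
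\[
\frac1{32}\min\big\{1,\ Tr/\lambda_0,\ \sqrt{Tr}\big\}.
\]
If $r\leq\lambda_0$, then $r\sqrt{T/\lambda_0}\leq\sqrt{Tr}$, so this quantity is at least $\varphi(r)/64$. If $r>\lambda_0$ and $T\lambda_0>1$, it equals $1/32\geq\varphi(r)/32$.

\emph{Many features.} It remains to consider $r>\lambda_0$ and $T\lambda_0\leq1$. Let $K=\lceil\sqrt{T/\lambda_0}\rceil\geq T$ and $\beta=(T-1)/K$. The instances are all triples
\[
i=(e,\B{\omega},\B{\xi})\in\{0,1\}\times\{1,\ldots,K\}^N\times\{-1,1\}^N .
\]
For $j=1,\ldots,N$, define
\[
H_j(i,y)=\mathbb{I}\{e=0\}\,\xi_j\sgn(y),\qquad w_j(i,y)=\mathbb{I}\{e=1,\ y=\omega_j\geq2\}.
\]
Use the features $(1+\beta H_j-w_j)/2\in[0,1]$, each with estimate $1/2$ and tolerance $\lambda_0$. The constraints are then
\[
|\beta\ip{H_j}{p}-\ip{w_j}{p}|\leq2\lambda_0,\qquad j=1,\ldots,N.
\]
The constant labeling $y=1$ makes every left-hand side zero, so $\set{U}$ is $\lambda_0$-regular. Since $w_j\geq0$, we have $\underline{H_j}\geq-2\lambda_0/\beta\geq-\delta$ with $\delta=8\sqrt{\lambda_0/T}$.

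Define a deterministic labeling $p^j$ as follows. If $e=0$, choose a label with $\sgn(y)=\xi_j$. If $e=1$, choose $\omega_j$ when $2\leq\omega_j\leq T$, and label $1$ otherwise. For $k\neq j$,
\[
\ip{H_j}{p^j}=\frac12,\qquad\ip{w_j}{p^j}=\frac\beta2,\qquad\ip{H_k}{p^j}=0,\qquad\ip{w_k}{p^j}=\frac{T-1}{2K^2}\leq\frac{\lambda_0}{2}.
\]
Thus $p^j\in\set{U}$ and $\overline{H_j}\geq\varepsilon$ with $\varepsilon=1/2$.

The functions $\xi_1,\ldots,\xi_N$ are orthonormal under the uniform distribution on instances. Bessel's inequality therefore gives $\sum_j\ip{H_j}{p}^2\leq1$ for every labeling $p$. If $H$ is uniform on $\{H_1,\ldots,H_N\}$ and $N\geq(2Q+2)/t_0^2$, condition \eqref{eq:rare} holds. By \eqref{eq:value}, the regret is at least
\[
\frac1{64}\min\big\{1,\ r\sqrt{T/\lambda_0}\big\}\geq\frac{\varphi(r)}{128},
\]
where we used $\sqrt{Tr}\leq r\sqrt{T/\lambda_0}$.

Finally, if $T=2$, both constructions satisfy $H(i,1)=-H(i,2)$. Every model then satisfies $a(i,1)+a(i,2)=1$, so it is the 0-1 loss of a randomized classifier. \qed

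\begin{thebibliography}{99}

\bibitem{ratner} A. Ratner, C. De Sa, S. Wu, D. Selsam, and C. R\'e, ``Data programming: Creating large training sets, quickly,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{cachay} S. R\"uhling Cachay, B. Boecking, and A. Dubrawski, ``Dependency structure misspecification in multi-source weak supervision models,'' arXiv:2106.10302, 2021.

\bibitem{bf} A. Balsubramani and Y. Freund, ``Optimal binary classifier aggregation for general losses,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{an} S. An and S. Dasgupta, ``Convergence behavior of an adversarial weak supervision method,'' arXiv:2405.16013, 2024.

\bibitem{amad} V. \'Alvarez, S. Mazuelas, S. An, and S. Dasgupta, ``Reliable programmatic weak supervision with confidence intervals for label probabilities,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2025, arXiv:2508.03896.

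\bibitem{polo} F. Maia Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun, ``Weak supervision performance evaluation via partial identification,'' arXiv:2312.04601, 2023.

\bibitem{arachie} C. Arachie and B. Huang, ``A general framework for adversarial label learning,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.

\bibitem{mazzetto} A. Mazzetto, C. Cousins, D. Sam, S. H. Bach, and E. Upfal, ``Adversarial multi class learning under weak supervision with performance guarantees,'' in \emph{Int. Conf. on Machine Learning}, 2021.

\bibitem{manski} C. F. Manski, ``Minimax-regret treatment choice with missing outcome data,'' \emph{J. Econometrics}, vol. 139, 2007.

\bibitem{kz} A. Kasperski and P. Zieli\'nski, ``An approximation algorithm for interval data minmax regret combinatorial optimization problems,'' \emph{Inf. Process. Lett.}, vol. 97, 2006.

\bibitem{conde} E. Conde, ``On a constant factor approximation for minmax regret problems using a symmetry point scenario,'' \emph{Eur. J. Oper. Res.}, vol. 219, 2012.

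\bibitem{belloni} A. Belloni and R. M. Freund, ``On the symmetry function of a convex set,'' \emph{Math. Program.}, vol. 111, 2008.

\bibitem{omni} P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, ``Omnipredictors,'' in \emph{Innovations in Theoretical Computer Science}, 2022.

\bibitem{sonnevend} G. Sonnevend, ``An `analytical centre' for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming,'' in \emph{System Modelling and Optimization}. Springer, 1986.

\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.

\bibitem{leesidford} Y. T. Lee and A. Sidford, ``Path finding methods for linear programming,'' in \emph{IEEE Symp. on Foundations of Computer Science}, 2014.

\bibitem{alon} N. Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.

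\bibitem{greenberg} H. J. Greenberg and W. P. Pierskalla, ``Surrogate mathematical programming,'' \emph{Oper. Res.}, vol. 18, 1970.

\bibitem{brieden} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits, ``Approximation of diameters: Randomization doesn't help,'' in \emph{IEEE Symp. on Foundations of Computer Science}, 1998.

\end{thebibliography}

\end{document}
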